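# Collapse or Memorize: A Sharp Threshold for Variational Rectification of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational rectification inference (VRI) handles noisy labels by multiplying the logits with the sigmoid of a Gaussian vector, and it uses a KL term to keep this Gaussian from collapsing. We determine how far collapse can be prevented when a linear classifier is trained by constant-step SGD without weight decay. Let the posterior means lie in $[-B,B]$ and the variances be bounded. Suppose the noisy labels are one-vs-rest separable and the variances at step $t$ stay above $s^2/\log t$ with $s>B$. Then under any meta-network, even one that knows the true labels, the classifier memorizes every training label at all but a vanishing fraction of the steps. The constant is sharp. For every $s<B$, a rectifier that knows which labels are wrong attains expected limiting test error $O(N^{-1/2})$ from $N$ samples. This holds for all data with a clean margin and a bias feature, at any noise rate below one. For two classes and a standard normal prior, the corresponding threshold on the KL term is $\log\log t$, with additive constant zero. For time-independent posteriors on one-vs-rest separable data, we also identify the limit of SGD, which is governed by products of logits on the most uncertain examples. On an explicit dataset, any excess variance on the wrong labels then gives 100% test error.

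## 1 Introduction

A classifier with enough capacity will fit wrong labels if it is trained long enough. Meta-learning methods try to stop this by using a small clean set to learn how each noisy example should enter the loss. Early methods learn a scalar weight (Ren et al., 2018; Shu et al., 2019). Rectification methods learn a vector that multiplies the logits during training and is removed at test time (Sun et al., 2022).

A vector can do something that a positive weight cannot. Suppose an example of class 1 carries label 2 and has logits $(2R,R)$. Multiplying by $(0.2,0.8)$ gives $(0.4R,0.8R)$. As $R$ grows, the loss on the wrong label vanishes while the classifier keeps predicting the true class.

Variational rectification inference (Sun et al., 2026) obtains this vector from a Gaussian posterior. Its central addition is a KL term that keeps the posterior from shrinking to a point, a failure called model collapse. Its convergence theorem concerns stationarity of the meta loss, which leaves two questions. 1) How much posterior variance is compatible with robustness to wrong labels? 2) Which classifier is learned when the variance is kept?

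In this work, we answer both questions for linear classifiers on fixed features, trained by constant-step SGD without weight decay. A Gaussian posterior occasionally reverses the order of two multipliers. Such a reversal exposes the wrong label again, so reversals must become very rare.

Our contributions are as follows.

- **A lower bound for every meta-network.** On one-vs-rest separable data, means in $[-B,B]$ and bounded variances above $s^2/\log t$ with $s>B$ force memorization at all but $T^{B^2/s^2+o(1)}$ of the first $T$ steps. A bounded KL term relative to a uniformly non-degenerate prior also forces memorization.
- **A matching construction.** For every $s<B$, a rectifier that knows which labels are wrong has vanishing limiting error as the sample grows, provided the data have a clean margin and a bias feature.
- **The limit without collapse.** For time-independent posteriors on one-vs-rest separable data, we find the almost-sure direction and growth rate of SGD.
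- **Consequences for test error.** One example has a jump in the achievable test error at $s=B$. In another, an arbitrarily small change of variances moves the test error from 0 to 100%.

Section 2 reviews earlier work, Section 3 states the results, and Section 4 gives the examples. Section 5 concludes. All proofs are in Appendix A.

## 2 Related Work

**Re-weighting.** Under exponentially tailed losses on separable data, positive weights do not change the limiting classifier. Byrd and Lipton (2019) observed this, and Xu et al. (2021) proved it for fixed weights. Zhai et al. (2023) treat dynamic weights that converge to positive limits.

**Correcting.** Deterministic logit multipliers do change the limit, which becomes a cost-sensitive support vector machine (Kini et al., 2021; Lu et al., 2022). These are the closest positive results to ours. Liu et al. (2020) analyze memorization under plain cross-entropy in a linear model. Feng et al. (2026) analyze forward correction at the empirical minimizer.

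**Variational inference.** Iakovleva et al. (2020) report variance collapse under Monte Carlo training, which motivates VRI. Wenger et al. (2025) study the implicit bias of variational training with a Gaussian distribution on the weights. Here the randomness multiplies the logits and is chosen separately for each example.

**Implicit bias.** Convergence to the maximum-margin direction is known for gradient descent (Soudry et al., 2018), for a broad family of super-polynomial tails (Nacson et al., 2019a), and for constant-step SGD (Nacson et al., 2019b). Charles et al. (2019) bound margins under worst-case input perturbations. Ji et al. (2020) relate gradient descent to the regularization path, and we borrow their idea of comparing the iterates with a growing multiple of a fixed predictor.

**Other methods.** Our basic inequality is the standard regret bound for smooth nonnegative losses (Srebro et al., 2010). A sharp constant in a $1/\log t$ schedule is familiar from simulated annealing (Hajek, 1988). We also use, and rederive, a coarse form of the lognormal Laplace asymptotics of Asmussen et al. (2016).

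**Relations to this work.** Our lower bound covers vector multipliers that are random, adaptive and not required to converge. It finds the noise level at which multipliers lose their ability to avoid memorization. To our knowledge, neither this threshold nor the product margin of Theorem 3 has appeared before.

## 3 Method

### 3.1 Preliminaries

**Rectified SGD.** The training set is $\{(x_i,y_i)\}_{i=1}^N$, with $x_i\in\mathbb R^d$, $\|x_i\|\le1$, and possibly wrong labels $y_i\in\{1,\dots,c\}$. The classifier outputs logits $Wx$, and $\|W\|$ is the Frobenius norm. Write $L(y,z)=\log\sum_j e^{z_j-z_y}$ for the cross-entropy, $\pi$ for the coordinatewise sigmoid, and $\Phi$ for the standard normal distribution function.

Fix a batch size $n$, a sampling number $k$ and a step size $0<\alpha\le1$. Starting from $W_1=0$, step $t$ has three stages.

1. Draw a batch of $n$ indices, each uniformly distributed, independently of the past.
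2. A *rectifier* assigns each member a posterior $q=\mathcal N(\mu,\operatorname{diag}\sigma^2)$ on $\mathbb R^c$ with positive variances. It may use the history, the batch, any meta-data and even the true labels.
3. Draw $k$ fresh samples $v^{i,a}$ from each posterior and set

$$
\ell_t(W)=\frac1{nk}\sum_{i\in\text{batch}}\sum_{a=1}^kL\big(y_i,\pi(v^{i,a})\odot Wx_i\big),\qquad W_{t+1}=W_t-\alpha\nabla\ell_t(W_t).\tag{1}
$$

With frozen features, this is the classifier update of VRI (Sun et al., 2026, Eq. 12). The meta set, prior network, KL weight and look-ahead step act only through stage 2.

**Memorization.** We say that $W$ *memorizes* example $i$ if $(Wx_i)_{y_i}>(Wx_i)_j$ for all $j\ne y_i$. Errors are measured against true labels, and ties count as errors. Define the signed logits

$$
g_{ij}(W)=\begin{cases}(Wx_i)_j,&j=y_i,\\-(Wx_i)_j,&j\ne y_i.\end{cases}
$$

**Assumption 1 (One-vs-rest separability).** Some $U$ satisfies $g_{ij}(U)\ge1$ for all $i,j$.

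This holds for every labeling when the inputs are linearly independent.

### 3.2 Memorization Lower Bound

For an example with label $y$, define the *separation* of its posterior by

$$
S(q)=\max_{j\ne y}\frac{(\mu_y-\mu_j)^2}{2(\sigma_y^2+\sigma_j^2)}.
$$

**Lemma 1 (Order Reversal).** *Let $f\in\mathbb R^c$ satisfy $f_y\le f_j$ for some $j\ne y$, and let $v\sim q$. Then $L(y,\pi(v)\odot f)\ge\log2$ with probability at least $\Phi(-\sqrt{2S(q)})$.*

*Proof.* See Appendix A.2.

Lemma 1 applies to any architecture. With bounded separation, the expected loss on a label can tend to zero only if that label is memorized.

Let $S_t$ be the largest separation in the batch at step $t$, and let $A_t$ be the largest $|\mu_j|$ or $\sigma_j^2$ in that batch. Let $K_T$ count the steps $t\le T$ at which $W_t$ fails to memorize at least one of the $N$ examples.

**Theorem 1 (Memorization).** *Under Assumption 1, the following hold for every rectifier.*

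*(a) Put $\beta=\limsup_t S_t/\log t$. Almost surely on the event that $A_t=o(\log t)$ and $\beta<\infty$,*

$$K_T\le T^{\beta+o(1)}.$$

*(b) Suppose that always $|\mu_j|\le B$ and $0<\underline\sigma\le\sigma_j\le\bar\sigma$. Let $H=\alpha T\ge1$. The expected fraction of examples not memorized, averaged over $t\le T$, is at most*

$$
\frac{\|U\|^2R^2+4c}{H\,\Phi(-\sqrt2B/\underline\sigma)\log2},\qquad\text{where }R=\frac{\log H}{\pi(-B-\bar\sigma\sqrt{2\log H})}=H^{o(1)}.
$$

*Proof.* See Appendix A.2.

Some restriction like the one on $A_t$ is needed, because rapidly vanishing multipliers simply delete an example.

**Corollary 1 (Variance and KL Budgets).** *Under Assumption 1, suppose that all posteriors satisfy one of the following conditions for all large $t$, where $\delta>0$. Then $K_T\le T^{\beta_0+o(1)}$ almost surely, with the stated $\beta_0<1$.*

*(a) $|\mu_j|\le B$ and $s^2/\log(t+1)\le\sigma_j^2\le\bar\sigma^2$ with $s>B$. Here $\beta_0=B^2/s^2$.*

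*(b) $D_{\rm KL}[q\,\|\,\mathcal N(0,I)]\le\log\log t-\delta$. Here $\beta_0=e^{-\delta}$.*

*(c) $D_{\rm KL}[q\,\|\,p]\le\log\log t-\log(2eQ^4)-\delta$, where $p$ is a factorized Gaussian with means in $[-Q,Q]$ and standard deviations in $[1/Q,Q]$. The prior $p$ may depend on the example and the history. Here $\beta_0=e^{-\delta}$.*

*Proof.* See Appendix A.2.

Part (c) includes the regime that VRI aims for: a learned prior that stays non-degenerate and a KL term that stays bounded. In that regime, no amount of meta-data or meta-network capacity prevents memorization under (1).

### 3.3 Collapsing Rectification

The threshold $s=B$ is attained on a broad class of distributions.

**Assumption 2 (Clean margin).** The examples are i.i.d. with true label $y^*(x)$. There are $\gamma>0$, $\rho<1$, a matrix $W^\circ$ with $\|W^\circ\|\le1$ and a unit vector $e_0$ such that, almost surely,

$$
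(W^\circ x)_{y^*(x)}-\max_{j\ne y^*(x)}(W^\circ x)_j\ge\gamma,\qquad\langle e_0,x\rangle\ge\gamma,\qquad\mathbb P(y\ne y^*(x)\mid x)\le\rho .
$$

A bias feature gives the second condition. The noise may depend on the instance and may exceed 50%.

**Theorem 2 (Sharpness).** *Let $0<s<B$. There are $b\in[0,s)$ and $C_0<\infty$, depending only on $B,s,\gamma,c$, with the following property. At step $t$, use the variance $s^2/\log(t+1)$ in every coordinate. Give example $i$ the mean $b_i$ in coordinate $y_i$ and $-b_i$ in the others, where $b_i=B$ if its label is wrong and $b_i=b$ otherwise. Then, under Assumption 2,*

$$
\mathbb E\Big[\limsup_{t\to\infty}\operatorname{err}(W_t)\Big]\le\frac{C_0}{(1-\rho)\sqrt N}.
$$

*Here $\operatorname{err}$ is either the test error or the error on the training inputs against their true labels.*

*Proof.* See Appendix A.2.

The bound does not depend on the dimension. When both assumptions hold, this rectifier ends up memorizing wrong labels on an $O(N^{-1/2})$ fraction of the sample in expectation. For $s>B$, every rectifier covered by Corollary 1(a) memorizes all of them.

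Corollary 1(b) is also sharp for two classes. With $c=2$ and $B=1$, the construction has

$$
D_{\rm KL}[q\,\|\,\mathcal N(0,I)]\le\log\log t-2\log s+o(1).
$$

Taking $s$ close to 1 shows that the budget $\log\log t+\delta$ suffices for every $\delta>0$.

### 3.4 Convergence Analysis

We next give example $i$ a time-independent posterior with parameters $\mu_{ij}$ and $\sigma_{ij}>0$. For $j\ne y_i$, define

$$
P_{ij}=\sigma_{iy_i}^{-2}+\sigma_{ij}^{-2},\qquad H_{ij}(W)=\sum_{l\in\{y_i,j\}}\sigma_{il}^{-2}\log\!\big(e^{1+\mu_{il}}\sigma_{il}^2\,g_{il}(W)\big),
$$

with $\log0=-\infty$. Let $P=\min_{i,\,j\ne y_i}P_{ij}$. The pairs attaining $P$ are the most uncertain ones.

**Theorem 3 (Limit without Collapse).** *Suppose Assumption 1 holds and the posteriors are time-independent. Put $\Lambda_t=\sqrt{2\log(t+1)/P}$. Then $W_t/(\Lambda_te^{\Lambda_t})$ converges almost surely to the unique solution of*

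$$
\min\|W\|\quad\text{s.t.}\quad g_{il}(W)\ge0\ \text{ for all }i,l,\qquad H_{ij}(W)\ge-2\ \text{ whenever }P_{ij}=P.\tag{2}
$$

*Proof.* See Appendix A.2.

When all variances equal $\sigma^2$, the limiting direction maximizes the *product margin*

$$
\min_{i,\ j\ne y_i}e^{\mu_{iy_i}+\mu_{ij}}\,g_{iy_i}(W)\,g_{ij}(W)
$$

over unit-norm $W$ with nonnegative signed logits. This direction is the same for every $\sigma>0$, however small. Deterministic multipliers instead constrain weighted differences of logits (Kini et al., 2021; Lu et al., 2022).

When the variances differ, only the most uncertain pairs receive a margin constraint. The other pairs impose only signs, whatever their means.

## 4 Examples

### 4.1 A Jump in Test Error

Let $y^*\in\{\pm1\}$ be uniform, and let $\xi$ be independent and uniform on the unit sphere of $\mathbb R^N$. Put $x=(1,y^*,\xi)/\sqrt3$. Draw $N$ examples and flip each label independently with probability $\rho\in(0,1)$.

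**Proposition 1.** *(a) For $s<B$, the rectifier of Theorem 2 has expected limiting test error $O(N^{-1/2})$.*

*(b) For $s>B$, the following holds with probability $1-o_N(1)$ over the sample. Every rectifier satisfying Corollary 1(a) almost surely has test error at least $\Phi(-1/\sqrt\rho)-o_N(1)$ at all but $T^{B^2/s^2+o(1)}$ of the first $T$ steps.*

*Proof.* See Appendix A.2.

Part (b) combines Theorem 1 with a cost of interpolation of the kind studied for regression by Muthukumar et al. (2020).

### 4.2 Uncertainty on Wrong Labels

It may seem natural to give a suspicious label a wider posterior. The next example shows that this can be the worst choice.

Let $c=2$, let $e_1,e_2,\xi_1,\dots,\xi_N$ be orthonormal, and put $x_i=(e_{y_i^*}+\xi_i)/\sqrt2$. A test input is $(e_{y^*}+\xi)/\sqrt2$, where $\xi$ is orthogonal to all these vectors. Suppose each true class contains at least one correct and one wrong label. Fix arbitrary means. In both coordinates, use the standard deviation $\sigma_{\rm c}>0$ on correct labels and $\sigma_{\rm w}>0$ on wrong labels.

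**Proposition 2.** *Almost surely, for all large $t$, the test error of $W_t$ is 1 if $\sigma_{\rm w}>\sigma_{\rm c}$ and 0 if $\sigma_{\rm w}<\sigma_{\rm c}$.*

*Proof.* See Appendix A.2.

Neither the means nor the noise rate affects the outcome. One wrong label per class can reverse every prediction. The second case also shows that memorization does not always harm test accuracy.

## 5 Conclusion

For linear classifiers that can fit the noisy labels one-vs-rest, keeping the rectifying posterior non-degenerate leads to memorization under prolonged training. With means bounded by $B$, the critical variance is $B^2/\log t$. With time-independent posteriors, the limiting margin is set by the most uncertain examples.

These results do not contradict the experiments of Sun et al. (2026), which use learned features, weight decay and a finite schedule. Theorem 2 shows that a good rectifier exists, but not that bi-level optimization finds it. The boundary case $s=B$ and the dynamics with learned features remain open.

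## Appendix A

### A.1 Derivations of the Basic Inequalities

Let $\mathcal F_t$ be the history before step $t$.

**One step.** The gradient of $L(y,\cdot)$ has norm at most $\sqrt2$, and its Hessian is at most $I/2$. The map $W\mapsto\pi(v)\odot Wx_i$ has operator norm at most 1. Hence $\ell_t$ is convex, nonnegative and $\frac12$-smooth. This gives $\|\nabla\ell_t\|^2\le\ell_t$, and we also have $\|W_{t+1}-W_t\|\le\sqrt2$. Expanding the square and using convexity and $\alpha\le1$, we obtain for every $V$

$$
\|W_{t+1}-V\|^2\le\|W_t-V\|^2-\alpha\ell_t(W_t)+2\alpha\ell_t(V).\tag{3}
$$

**Sampled and expected losses.** Put $X_t=\min\{1,\ell_t(W_t)\}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{t\le T}(\frac12\mathbb E[X_t\mid\mathcal F_t]-X_t)$ is a nonnegative supermartingale. It is therefore almost surely bounded, so almost surely

$$
\sum_{t\le T}\ell_t(W_t)\ge\frac12\sum_{t\le T}\mathbb E[X_t\mid\mathcal F_t]-O(1).\tag{4}
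$$

**Rectified margins.** For $j\ne y_i$, put

$$m_{ij}(W,v)=\pi(v_{y_i})g_{iy_i}(W)+\pi(v_j)g_{ij}(W).$$

Then

$$
L(y_i,\pi(v)\odot Wx_i)=\log\Big(1+\sum_{j\ne y_i}e^{-m_{ij}(W,v)}\Big)\le\sum_{j\ne y_i}e^{-m_{ij}(W,v)}.\tag{5}
$$

Now suppose the posteriors $q_{t,i}$ are fixed in advance, so that $\ell_t$ is independent of $\mathcal F_t$. Define $G_t(W)=\mathbb E\min\{1,\ell_t(W)\}$. Keep only the first sample of the first batch member, and use $\log(1+x)\ge x/2$ on $[0,1]$. For all $i$ and $j\ne y_i$, this gives

$$
G_t(W)\ge\frac1{2nkN}\,\mathbb E_{v\sim q_{t,i}}e^{-\max\{m_{ij}(W,v),0\}}.\tag{6}
$$

**Lemma 2 (Tracking).** *Let the posteriors be fixed in advance. Let $0=R_0<R_1<\cdots$ tend to infinity, and put $h_t=R_t-R_{t-1}$. Let $\mathcal C$ be a nonempty closed convex set with minimum-norm point $W^*$. Suppose that:*

*(i) $W^*$ is a limit of points $V$ with $\sum_t\mathbb E\ell_t(R_tV)/R_t^2<\infty$;*

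*(ii) every $Z_0\notin\mathcal C$ has a neighborhood on which $G_t(R_tZ)/(R_th_t)\to\infty$ uniformly in $Z$.*

*Then $W_t/R_t\to W^*$ almost surely.*

*Proof.* Fix $\varepsilon\in(0,1)$ and take $V$ as in (i) with $\|V-W^*\|\le\varepsilon$. Put $Z_t=W_t/R_t$, $D_t=W_t-R_tV$ and $a_t=\|W_t-R_{t-1}V\|^2$. Since $a_t\ge\|D_t\|^2+2h_t\langle V,D_t\rangle$, applying (3) to $R_tV$ gives

$$
a_{t+1}\le a_t-2h_t\langle V,D_t\rangle-\alpha\ell_t(W_t)+2\alpha\ell_t(R_tV).
$$

By (i) and Kronecker's lemma, $\sum_{t\le T}\ell_t(R_tV)=o(R_T^2)$ almost surely. Also $\|D_T\|^2\le2a_{T+1}+4$. Summing and using (4), we get almost surely

$$
\frac12\|D_T\|^2\le\sum_{t\le T}\Big[2h_tR_t\langle V,V-Z_t\rangle-\frac\alpha2G_t(R_tZ_t)\Big]+o(R_T^2).\tag{7}
$$

Let $M_T=\max_{t\le T}\|D_t\|$. Dropping the $G_t$ terms gives $\frac12M_T^2\le2\|V\|R_TM_T+O(R_T^2)$. Thus $M_T=O(R_T)$, and $\Gamma=\sup_t\|Z_t\|$ is finite. Note that $\Gamma$ does not depend on $\varepsilon$.

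Every $Z\in\mathcal C$ satisfies $\langle W^*,Z-W^*\rangle\ge0$. Hence the compact set

$$\mathcal K=\{Z:\|Z\|\le\Gamma,\ \langle W^*,W^*-Z\rangle\ge\varepsilon\}$$

is disjoint from $\mathcal C$. By (ii) and a finite cover, the bracket in (7) is negative whenever $t$ is large and $Z_t\in\mathcal K$. If $Z_t\notin\mathcal K$, then

$$
\langle V,V-Z_t\rangle\le\varepsilon+\|V\|^2-\|W^*\|^2+\varepsilon\Gamma\le\varepsilon(2+2\|W^*\|+\Gamma).
$$

Since $\sum_{t\le T}h_tR_t\le R_T^2$, inequality (7) yields

$$\limsup_T\|Z_T-V\|^2\le4\varepsilon(2+2\|W^*\|+\Gamma).$$

Let $\varepsilon\to0$ along a sequence. ∎

### A.2 Proofs

**Lemma 1 (Order Reversal)**

*Proof.* The loss is at least $\log2$ whenever $\pi(v_y)f_y\le\pi(v_j)f_j$. There are three cases.

- If $f_y\le0\le f_j$, this inequality always holds.
- If $0\le f_y\le f_j$, it holds when $v_y\le v_j$.
- If $f_y\le f_j\le0$, it holds when $v_y\ge v_j$.

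Since $v_y-v_j\sim\mathcal N(\mu_y-\mu_j,\sigma_y^2+\sigma_j^2)$, each order has probability at least $\Phi(-\sqrt{2S(q)})$. ∎

**Theorem 1 (Memorization)**

*Proof.* Summing (3) gives, for every $V$,

$$
\alpha\sum_{t\le T}\ell_t(W_t)\le\|V\|^2+2\alpha\sum_{t\le T}\ell_t(V).\tag{8}
$$

(a) Fix rationals $\beta'>0$ and $\varepsilon\in(0,1)$, and an integer $t_0\ge e^{1/\varepsilon}$. First suppose that, surely,

$$
S_t\le\beta'\log t\quad\text{and}\quad A_t\le\varepsilon\log t\qquad\text{for all }t\ge t_0.\tag{9}
$$

By the Borel–Cantelli lemma, the $nkc$ standard normal variables used at step $t$ eventually have absolute value at most $2\sqrt{\log t}$. From then on, each sampled coordinate is at least $-3\sqrt\varepsilon\log t$, so each multiplier is at least $\frac12t^{-3\sqrt\varepsilon}$.

Take $V=T^{4\sqrt\varepsilon}U$. By (5), $\ell_t(V)\le c\exp(-t^{\sqrt\varepsilon})$ at all such steps $t\le T$. At the finitely many earlier steps, $\ell_t(V)\le\log c$. Thus (8) gives $\sum_{t\le T}\ell_t(W_t)=O(T^{8\sqrt\varepsilon})$ almost surely.

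Suppose $t_0\le t\le T$ and $W_t$ fails to memorize some example. That example is the first batch member with probability $1/N$. Whatever posterior is then chosen, Lemma 1 gives

$$
\mathbb E[X_t\mid\mathcal F_t]\ge\frac{\log2}{nkN}\,\Phi\big(-\sqrt{2\beta'\log T}\big)=T^{-\beta'-o(1)}.
$$

By (4), $K_T\le T^{\beta'+8\sqrt\varepsilon+o(1)}$ almost surely.

For a general rectifier, replace each posterior that violates (9) by $\mathcal N(0,I)$. The modified rectifier satisfies (9), and the two runs agree on the event that no replacement occurs. On the event in the theorem, this happens for every $\varepsilon$, every $\beta'>\beta$ and some $t_0$. There are countably many triples $(\beta',\varepsilon,t_0)$, so (a) follows.

(b) We have $S(q)\le B^2/\underline\sigma^2$. By Lemma 1, $\mathbb E[\ell_t(W_t)\mid\mathcal F_t]$ is at least $\Phi(-\sqrt2B/\underline\sigma)\log2$ times the fraction of examples that $W_t$ does not memorize.

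For every posterior, $v_y\ge-B-\bar\sigma\sqrt{2\log H}$ with probability at least $1-1/H$. Hence $\mathbb Ee^{-R\pi(v_y)}\le2/H$, and (5) gives $\mathbb E\ell_t(RU)\le2c/H$. Take expectations in (8) with $V=RU$ and divide by $H$. ∎

**Corollary 1 (Variance and KL Budgets)**

*Proof.* In (a), $A_t$ is eventually bounded and $S_t\le(B^2/s^2)\log(t+1)$.

For (b) and (c), let $j$ attain $S=S(q)$ and put $w=(\sigma_y^2+\sigma_j^2)/2$. Then

$$
\sigma_y\sigma_j\le w,\qquad\sigma_y^2+\sigma_j^2+\mu_y^2+\mu_j^2\ge2w(1+S).
$$

The KL divergence is a sum of nonnegative coordinate terms, and we keep only those of $y$ and $j$. For the standard normal prior, $x-1\ge\log x$ gives

$$D_{\rm KL}\ge w(1+S)-1-\log w\ge\log(1+S).$$

In (c), a prior mean $m$ satisfies $(\mu_l-m)^2\ge\mu_l^2/2-Q^2$. The term of coordinate $l$ is therefore at least

$$
\frac{\sigma_l^2+\mu_l^2}{4Q^2}-\log\sigma_l-\log(eQ).\tag{10}
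$$

Consequently,

$$
D_{\rm KL}\ge\frac{w(1+S)}{2Q^2}-\log w-2\log(eQ)\ge\log(1+S)-\log(2eQ^4).
$$

In both cases, $S_t\le e^{-\delta}\log t$. Moreover, (10), with $Q=1$ in case (b), gives $\sigma_l^2+\mu_l^2=O(\log\log t)$ for every $l$. Hence $A_t=o(\log t)$ and Theorem 1(a) applies. ∎

**Theorem 2 (Sharpness)**

*Proof.* Set

$$
r_0=\pi(-3B),\qquad C=\frac3{\gamma r_0(B-s)},\qquad\eta=\min\Big\{s,\frac{r_0\gamma}{C+1}\Big\},\qquad b=s-\eta .
$$

Condition on the sample. Let $\mu_i$ be the mean assigned to example $i$, and put $I_i(v)=\|v-\mu_i\|^2/(2s^2)$. Define the closed convex set

$$
\mathcal C=\big\{W:\ m_{ij}(W,v)\ge1-I_i(v)\ \text{ for all }i,\ j\ne y_i\text{ and }v\text{ with }I_i(v)\le1\big\}.
$$

*Step 1: $\mathcal C$ contains a point whose norm is bounded independently of $N$.* Let $U_0=W^\circ+C\mathbf 1e_0^\top$, where $\mathbf 1$ is the all-ones vector. Since $r_0B\le1$, we have $C\gamma\ge3$. Thus all entries of $f=U_0x_i$ lie in $[0,C+1]$.

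Suppose $I_i(v)\le1$, and write $y=y_i$ and $r=\pi(v)$. Then $|v_l|\le3B$ for all $l$, and $v_y-v_j\ge2(b_i-s)$. On $[-3B,3B]$ we have $r_0/2\le\pi'\le1/4$.

For a wrong label, it follows that $r_y-r_j\ge r_0(B-s)$, so

$$m_{ij}(U_0,v)\ge C\gamma r_0(B-s)-2=1.$$

For a correct label, it follows that $r_y-r_j\ge-\eta/2$, so

$$
m_{ij}(U_0,v)=r_y(f_y-f_j)+(r_y-r_j)f_j\ge r_0\gamma-\frac{\eta(C+1)}2\ge\frac{r_0\gamma}2.
$$

Since $r_0\gamma\le1$, both cases give $2U_0/(r_0\gamma)\in\mathcal C$. The minimum-norm point of $\mathcal C$ therefore satisfies

$$\|W^*\|\le M:=\frac{2(1+C\sqrt c)}{r_0\gamma}.$$

*Step 2: $W_t/\log t\to W^*$ almost surely.* We apply Lemma 2 with $R_t=\tau=\log(t+1)$, for which $R_th_t\le\tau/t$. The density of $q_{t,i}$ is a constant times $\tau^{c/2}e^{-\tau I_i(v)}$.

For (i), take $V=W^*+\varepsilon U_0$. By Step 1, $m_{ij}(V,v)+I_i(v)>1$ on the ball $\{I_i\le1\}$. By compactness, there is $\delta>0$ such that this sum is at least $1+\delta$ on $\{I_i\le1+\delta\}$. By (5), the larger ball contributes $O(\tau^{c/2}e^{-(1+\delta)\tau})$ to $\mathbb E\ell_t(\tau V)$. Its complement has probability $O(\tau^{c/2}e^{-(1+\delta)\tau})$, because $2\tau I_i(v)\sim\chi_c^2$, and the loss there is $O(\tau)$. Both contributions are summable in $t$.

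For (ii), let $Z_0\notin\mathcal C$. There are $i,j,v_0$ with $I_i(v_0)\le1$ and $m_{ij}(Z_0,v_0)+I_i(v_0)<1$. Moving $v_0$ slightly toward $\mu_i$, we may assume $I_i(v_0)<1$. For some $\delta>0$, we then have

$$\max\{m_{ij}(Z,v),0\}+I_i(v)\le1-\delta$$

on a product neighborhood of $(Z_0,v_0)$. By (6), $G_t(\tau Z)=\Omega(t^{-1+\delta})$ uniformly for $Z$ near $Z_0$. This proves (ii).

*Step 3: $W^*$ has a margin on correct labels.* Take a correctly labeled example and $j\ne y_i$. Let $v_{y_i}=v_j=0$, and keep the other coordinates at their means. Then $I_i(v)=b^2/s^2<1$, and the corresponding constraint gives

$$
\tfrac12\big((W^*x_i)_{y_i}-(W^*x_i)_j\big)\ge1-b^2/s^2\ge\eta/s.
$$

Thus $\bar W=W^*/M$ has norm at most 1 and margin at least $\gamma'=2\eta/(sM)$ on every correctly labeled example.

*Step 4: generalization.* We use the following standard bound (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2, 26.9 and 26.10). Consider functions $(x,y)\mapsto\varphi_{x,y}(\langle w,x\rangle)$ with $\|x\|\le1$, where each $\varphi_{x,y}$ is $\kappa$-Lipschitz. For $N$ i.i.d. examples, the expected supremum over $\|w\|\le r$ of either one-sided difference between the empirical and population means is at most $2\kappa r/\sqrt N$.

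Let $\psi(u)=\min\{1,\max\{0,1-u/\gamma'\}\}$, and define

$$
F_W(x)=\sum_{j\ne y^*(x)}\psi\big((Wx)_{y^*(x)}-(Wx)_j\big),\qquad\tilde F_W(x,y)=\mathbb 1\{y=y^*(x)\}F_W(x).
$$

For $\|W\|\le1$, each of these is a sum over the $c(c-1)$ ordered class pairs of functions of the above form, with $\kappa=1/\gamma'$ and $r=\sqrt2$. Their expected uniform one-sided deviations are therefore at most $\Delta=3c^2/(\gamma'\sqrt N)$.

By Step 3, the empirical mean of $\tilde F_{\bar W}$ is zero. Its population mean is at least $1-\rho$ times that of $F_{\bar W}$. In expectation over the sample, $F_{\bar W}$ thus has population mean at most $\Delta/(1-\rho)$ and empirical mean at most $2\Delta/(1-\rho)$. It also dominates the error indicator of $\bar W$.

By Step 2, each input that $\bar W$ classifies correctly is eventually classified correctly by $W_t$. Fatou's lemma gives $\limsup_t\operatorname{err}(W_t)\le\operatorname{err}(\bar W)$. The theorem follows with $C_0=6c^2/\gamma'$. ∎

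**Theorem 3 (Limit without Collapse)**

*Proof.* Let $v\sim\mathcal N(\mu,\sigma^2)$, $g>0$ and $R=\Lambda e^\Lambda$. We first show that, as $\Lambda\to\infty$,

$$
\log\mathbb Ee^{-Rg\pi(v)}=-\frac{\Lambda^2}{2\sigma^2}-\frac\Lambda{\sigma^2}\log\big(e^{1+\mu}\sigma^2g\big)+o(\Lambda).\tag{11}
$$

Substituting $v=z-\Lambda$ in the Gaussian integral gives

$$
\mathbb Ee^{-Rge^v}=e^{-\Lambda^2/(2\sigma^2)}\,\mathbb E_{z\sim\mathcal N(\mu,\sigma^2)}e^{-\Lambda\varphi(z)},\qquad\varphi(z)=ge^z+\frac{\mu-z}{\sigma^2}.
$$

The function $\varphi$ is continuous with minimum $\sigma^{-2}\log(e^{1+\mu}\sigma^2g)$, and the Gaussian has full support. So the last expectation is $e^{-\Lambda\min\varphi+o(\Lambda)}$.

Now $\pi(v)\le e^v$ always, and $\pi(v)\ge(1-\varepsilon)e^v$ whenever $\pi(v)\le\varepsilon$. Therefore

$$
\mathbb Ee^{-Rge^v}\le\mathbb Ee^{-Rg\pi(v)}\le\mathbb Ee^{-R(1-\varepsilon)ge^v}+e^{-Rg\varepsilon}.
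$$

The last term is negligible because $R/\Lambda^2\to\infty$. Letting $\varepsilon\to0$ proves (11).

Let $\mathcal C$ be the feasible set of (2). It is closed and convex, and it contains a large multiple of $U$. We apply Lemma 2 with $\Lambda=\Lambda_t$ and $R_t=\Lambda e^\Lambda$. The definition of $\Lambda_t$ and differentiation in $t$ give

$$
e^{-P\Lambda^2/2}=\frac1{t+1},\qquad R_th_t=O\big(\Lambda e^{2\Lambda}/t\big)=o(1).
$$

For (i), take $V=W^*+\varepsilon U$. All its signed logits are positive, and $H_{ij}(V)>-2$ whenever $P_{ij}=P$. The coordinates of $v$ are independent, so (5) and (11) give, for some $\delta>0$,

$$
\mathbb E\ell_t(R_tV)\le\sum_{i,\,j\ne y_i}e^{-P_{ij}\Lambda^2/2-\Lambda H_{ij}(V)+o(\Lambda)}=O\big(e^{(2-\delta)\Lambda}/t\big).
$$

Condition (i) follows from $\sum_te^{-\delta\Lambda_t}/t<\infty$.

For (ii), let $Z_0\notin\mathcal C$. First suppose that some $g_{il}(Z_0)$ is negative. Choose $j\ne y_i$ with $l\in\{y_i,j\}$. Making the other multiplier of this pair small gives $v_0$ with $m_{ij}(Z_0,v_0)<0$. This inequality persists near $(Z_0,v_0)$. By (6), $G_t(R_tZ)$ is bounded below by a positive constant near $Z_0$, which suffices.

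Otherwise all signed logits are nonnegative, and $H_{ij}(Z_0)<-2$ for a pair with $P_{ij}=P$. For $l\in\{y_i,j\}$, choose $\bar g_l>g_{il}(Z_0)$ so that the formula for $H_{ij}$, evaluated at these numbers, still has a value $\bar H<-2$. For $Z$ near $Z_0$ and all $v$,

$$\max\{m_{ij}(Z,v),0\}\le\pi(v_{y_i})\bar g_{y_i}+\pi(v_j)\bar g_j .$$

By (6) and (11), $G_t(R_tZ)\ge e^{-\bar H\Lambda+o(\Lambda)}/t$ uniformly on this neighborhood. Since $-\bar H>2$, condition (ii) holds. ∎

**Proposition 1**

*Proof.* Assumption 2 holds with $\gamma=1/\sqrt3$, which gives (a). The inputs are almost surely linearly independent, so Corollary 1 applies. It remains to bound the error of every classifier that memorizes the sample.

Let $m=\lfloor\rho N/2-N^{2/3}\rfloor$. With probability $1-o_N(1)$, each true class contains at least $m$ wrong labels. Let $J$ consist of the first $m$ from each class. Given the labels, $\|\sum_{i\in J}y_i\xi_i\|^2$ has mean $2m$ and variance $4\binom{2m}2/N\le2N$. By Chebyshev's inequality, it is at most $\rho N$ with probability $1-o_N(1)$.

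Write the difference of the two logits as $a_0+a_1y^*+\langle u,\xi\rangle$. Summing the memorization inequalities over $J$ gives

$$
0<-2ma_1+\Big\langle u,\sum_{i\in J}y_i\xi_i\Big\rangle,\qquad\text{so}\qquad a_1<\bar a\|u\|,\quad\text{where }\bar a=\frac{\sqrt{\rho N}}{2m}.
$$

If $u=0$, then $a_1<0$ and the test error is at least $1/2$. Otherwise rescale so that $\|u\|=1$, and put $\zeta=\langle u,\xi\rangle$ for a fresh $\xi$. For $N\ge3$, the variable $\zeta$ is symmetric and unimodal. The test error is therefore at least

$$
\tfrac12\mathbb P(|a_0+\zeta|\ge\bar a)\ge\mathbb P(\zeta\ge\bar a).
$$

The right side does not depend on the classifier. It tends to $\Phi(-1/\sqrt\rho)$, because $\sqrt N\zeta$ is asymptotically standard normal and $\sqrt N\bar a\to1/\sqrt\rho$. ∎

**Proposition 2**

*Proof.* The inputs are linearly independent, so Theorem 3 applies. Call an example *dominant* if it has the larger variance. In (2), dominant examples must have strictly positive signed logits, and the others have only sign constraints.

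Fix a true class $y^*$. Its dominant examples share a label $a$, and its other examples have the other label $a'$. Let $W^*$ solve (2), and put $w=W^*e_{y^*}$ and $u_i=W^*\xi_i$ for the examples in this class. Adding a vector to $w$ and subtracting it from every such $u_i$ preserves all training logits. Minimality of the norm therefore gives $w=\sum_iu_i$.

Suppose $w_a\le0$. For a non-dominant example, the only constraint on $u_{ia}$ is $w_a+u_{ia}\le0$, so minimality gives $u_{ia}=0$. For a dominant example, $w_a+u_{ia}>0$, so $u_{ia}>0$. Then $w_a=\sum_iu_{ia}>0$, a contradiction. Hence $w_a>0$. The same argument with signs reversed gives $w_{a'}<0$.

The rows of $W_t$ lie in the span of the training inputs, so the test logits for this class are $W_te_{y^*}/\sqrt2$. By Theorem 3, they eventually predict $a$. This is the wrong label if $\sigma_{\rm w}>\sigma_{\rm c}$ and the true label if $\sigma_{\rm w}<\sigma_{\rm c}$. ∎
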